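# LEARNING A ROTATED CUBE: TIGHT SAMPLE BOUNDS FOR LOW-DEGREE POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract** Frieze, Jerrum and Kannan showed that a cube in $n$-space with unknown axes can be learned in polynomial time from uniform samples. We determine how many samples are needed when the estimator is a low-degree polynomial in the samples, the rotation is uniformly random, and error is measured in mean square.

For every fixed degree $D\ge4$ the threshold is $n^{2+1/\lfloor D/4\rfloor}$. Well above it, such polynomials estimate the fourth cumulant tensor, which determines the cube. Well below it, they have vanishing correlation with **every** function of the rotation. With $n^{2-\varepsilon}$ samples, the failure persists up to degree $n^{\Omega(\varepsilon)}$.

For other independent variables, under moment and regularity conditions, we prove a lower bound of about $n^{k/2}$ samples when the moments of order less than $k$ are normal. All the bounds are unconditional. They concern polynomials, not arbitrary polynomial time algorithms.

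## 1. Introduction

Let $x$ have independent coordinates and let $A$ be an unknown nonsingular matrix. Frieze, Jerrum and Kannan [11] recover the columns of $A$ from samples of $y=Ax$. They use second moments to reduce to a rotation, and then optimize an empirical fourth moment. Their main example is the uniform distribution on a cube. They take on the order of $n^{10}$ samples and point out that this needs substantial improvement. The number also matters in cryptanalysis, where each sample is a signature (Nguyen and Regev [16]).

The closest work to ours is by Auddy and Yuan [2]. For a class of distributions that includes the cube, they show that the optimal sample size is linear in $n$, and that $n^2$ samples, up to logarithmic factors, suffice in polynomial time. They also give a quadratic lower bound in the low-degree framework, by estimating a projected likelihood ratio. The exponent 2 is therefore theirs. Their bound concerns the worst case in the class, and we know of no earlier superlinear bound for low-degree polynomials on the cube itself.

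Other lower bounds, such as those of Dudeja and Hsu [10] and of Diakonikolas et al. [8, 9], hide one non-normal direction among normal ones and show that the samples are hard to tell from normal samples. This route is closed for the cube. A polynomial of degree 8 tells it from every rotation invariant distribution on the circumscribed ball, using $\omega(n)$ samples (Remark 2). Nor can we isolate one direction by revealing the others, since $n-1$ axes of a cube determine the last.

We bound the quality of estimation directly. The result applies to the cube itself and covers all functions of the rotation at once. It also gives the exact exponent at every fixed degree: $n^3$ samples at degree 4, $n^{5/2}$ at degree 8, $n^{7/3}$ at degree 12, and so on.

Bounding low-degree estimation by joint cumulants is an idea of Schramm and Wein [17]. In place of their additive normal noise, we use an inequality for derivatives of polynomials. Kunisky, Moore and Wein [14] have applied integration over the orthogonal group to low-degree bounds for tensor problems. We use the integration formula of Collins and Śniady [6], expanded as by Zinn-Justin [18] and Matsumoto [15]. That cumulants retain only the connected terms of such an expansion goes back to Collins [5].

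Section 2 contains two preliminary lemmas. Section 3 states the results and describes the matching estimator, and Section 4 proves the lower bounds.

## 2. Using Derivative Information

For a tensor, $\|\cdot\|$ is the Euclidean norm of its entries. The operator norm of a matrix is $\|\cdot\|_{\rm op}$. We write $\nabla^jg$ for the tensor of all $j$th partial derivatives of $g$.

**Lemma 1** *Let $z_1,\dots,z_M$ be independent, with finite moments of order $2D$. Suppose that $E\,q'(z_i)^2\le\Lambda^2E\,q(z_i)^2$ for every $i$ and every polynomial $q$ of degree at most $D$. Then every polynomial $g(z)$ of degree at most $D$ satisfies*
$$E\|\nabla^jg\|^2\le(D\Lambda^2)^j\operatorname{Var}g\qquad(j\ge1).$$

**Proof** Let $E_i$ average over $z_i$ alone. The hypothesis, applied to $g-E_ig$, gives $E(\partial_ig)^2\le\Lambda^2E(g-E_ig)^2$. In the orthogonal Hoeffding decomposition $g=\sum_Sg_S$, only sets of at most $D$ variables occur. Hence
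$$\sum_iE(g-E_ig)^2=\sum_S|S|\,Eg_S^2\le D\operatorname{Var}g.$$
This proves the case $j=1$. For the induction, apply that case to each entry of $\nabla^{j-1}g$. □

The *Wick product* $:\!X_1\cdots X_V\!:$ of bounded random variables is the coefficient of $z_1\cdots z_V$ in
$$e^{\sum z_vX_v}\big/E\,e^{\sum z_vX_v}.$$
It is multilinear, and it has mean zero for $V\ge1$. As formal series,
$$e^X/Ee^X=\sum_{V\ge0}:\!X^V\!:/V!.$$
Write $\kappa(B)$ for the joint cumulant of $(X_v)_{v\in B}$. The next formula is standard [12].

**Lemma 2** *For disjoint nonempty index sets $I,J$,*
$$E\Big(:\!\prod_{v\in I}X_v\!:\ :\!\prod_{v\in J}X_v\!:\Big)=\sum_\pi\prod_{B\in\pi}\kappa(B),$$
*where $\pi$ runs over the partitions of $I\cup J$ in which every block meets both $I$ and $J$.*

**Proof** Let $K$ be the joint cumulant generating function. The product of the two defining series has expectation $\exp(K(z_I,z_J)-K(z_I,0)-K(0,z_J))$. Take the coefficient of $\prod_{v\in I\cup J}z_v$. □

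Wick products and cumulants of random tensors are taken entry by entry.

## 3. Main Results

Let $A$ be uniformly distributed on the orthogonal group $O(n)$, with columns $a_1,\dots,a_n$. We observe $y^{(s)}=Ax^{(s)}$ for $s=1,\dots,N$. The $x^{(s)}$ are independent copies of $x$, and are independent of $A$. The learner may know the distribution of $x$.

Let $\mathcal P(D,L)$ consist of the polynomials in the $nN$ observed coordinates that have degree at most $D$, and in which each monomial involves at most $L$ samples. Taking $L=D$ restricts only the degree. The coefficients need not be efficiently computable. The variance of $f$ is the sum of
$$\operatorname{signal}(f)=\operatorname{Var}E(f\mid A)\quad\text{and}\quad\operatorname{noise}(f)=E\operatorname{Var}(f\mid A).$$

Fix integers $D\ge k\ge3$, and let $\kappa_{r,i}$ be the $r$th cumulant of $x_i$.

**Assumption 1** The $x_i$ are independent, with mean 0, variance 1 and finite moments of order $2D$. Also $\kappa_{r,i}=0$ for $3\le r<k$.

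**Assumption 2** There is a number $\Lambda\ge D$ with $n\ge\Lambda^{26}$ such that, for every $i$,
$$|\kappa_{r,i}|\le\Lambda^r\quad(r\le D),\qquad E\,q'(x_i)^2\le\Lambda^2E\,q(x_i)^2\quad(\deg q\le D).$$

For fixed $D$ and large $n$, this holds for any fixed distribution with infinite support and enough moments, since differentiation is bounded on a finite dimensional normed space. For the cube $[-\sqrt3,\sqrt3]^n$ we may take $k=4$ and $\Lambda=D^2$ whenever $n\ge D^{52}$ (see the Appendix).

**Assumption 3** The $x_i$ are identically distributed and symmetric about 0.

Put
$$\xi=\frac{\Lambda^{13k}N}{n^{k/2}},\qquad\ell=\min\{L,\lfloor D/k\rfloor\},\qquad\Xi=\max\{\xi,\xi^\ell\}.$$
We have not optimized the powers of $\Lambda$.

**Theorem 1** *Under Assumptions 1, 2 and 3, every $f\in\mathcal P(D,L)$ satisfies*
$$\operatorname{signal}(f)\le\frac\Xi n\operatorname{noise}(f).$$
*Consequently, for every square integrable function $t$ on $O(n)$,*
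$$E\big(f-t(A)\big)^2\ge\frac{\operatorname{Var}t(A)}{1+\Xi/n}.$$

For example, $t(A)$ may indicate whether a given point lies in the rotated cube. If $\Xi=o(n)$, the samples give no asymptotic improvement over a constant guess.

The tensor behind the method of [11] is
$$T=\sum_ia_i^{\otimes4}.$$
It determines the columns up to sign and order. Put $T^\circ=T-ET$. Since $E(u^Ta_i)^4=3|u|^4/(n(n+2))$ for fixed $u$, we have
$$\langle u^{\otimes4},T^\circ\rangle=\sum_i(u^Ta_i)^4-\frac{3|u|^4}{n+2},\qquad\|T^\circ\|^2=\frac{n(n-1)}{n+2}.\tag{1}$$

The next theorem allows the $x_i$ to have different, asymmetric distributions. It limits our ability to find even one column.

**Theorem 2** *Under Assumptions 1 and 2, every tensor $f$ of order four with entries in $\mathcal P(D,L)$ satisfies*
$$\big(E\langle f,T^\circ\rangle\big)^2\le\Xi\,E\|f\|^2.$$
*In particular, take $L=D$, and let $u$ be a vector of polynomials of degree at most $D/4$, scaled so that $E|u|^8\le1$. Then*
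$$E\max_i(u^Ta_i)^4\le\frac3{n+2}+\sqrt\Xi.$$

### Exceptional variables

In [11], a variable with fourth moment 3 is called exceptional. If all the variables are symmetric and exceptional, then Assumption 1 holds with $k=6$, and our lower bounds rise from about $n^2$ to about $n^3$. Each further normal even moment costs another factor of $n$. Theorem 3 shows that this cost is exact for identically distributed variables.

### A matching estimator

Viewed as an $n^2\times n^2$ matrix, $T$ is the orthogonal projection onto the span of the vectors $a_i\otimes a_i$. This structure is familiar from Cardoso and Souloumiac [4]. Since $T^L=T$, we can multiply independent estimates of $T$ without introducing bias, much as in the walk estimators of Hopkins and Steurer [13].

Define symmetric Hermite tensors by
$$e^{\theta^Ty-|\theta|^2/2}=\sum_r\langle H_r(y),\theta^{\otimes r}\rangle/r!.$$
Suppose that Assumption 3 holds and that the common cumulant $\kappa_k$ is nonzero, so that $k$ is even.

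**MULTIPLY**

**Step 0** Form $L$ disjoint batches of $\lfloor N/L\rfloor$ samples.

**Step 1** For each sample $y$, contract $(k-4)/2$ pairs of indices of $H_k(y)/\kappa_k$. View the result as a symmetric $n^2\times n^2$ matrix $X(y)$. Let $X_b$ be its average over batch $b$.

**Step 2** Output $\widehat T=X_1X_2\cdots X_L$.

**Theorem 3** *Suppose Assumptions 1 and 3 hold, $\kappa_k\ne0$ and $L\le N$. The entries of $\widehat T$ lie in $\mathcal P(kL,L)$. For every orthogonal $A$, we have $E(\widehat T\mid A)=T$ and*
$$E\big(\|\widehat T-T\|^2\mid A\big)\le n\big((1+\eta)^L-1\big)+n^2\eta^L,\qquad\eta=\frac{CLn^{k/2}}N,$$
*where $C$ depends only on the distribution of $x_1$.*

**Proof** See Appendix.

As $n\to\infty$, say that a class of polynomials *fails* if $\operatorname{signal}(f)\le o(1)\operatorname{noise}(f)$ uniformly over the class. Say that it *succeeds* if it estimates $T$ with mean square error $o(\|T^\circ\|^2)$.

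**Corollary 1** *For uniform samples from the randomly rotated cube:*

*(a) A fixed degree $D\ge4$ fails if $N=o(n^{2+1/\lfloor D/4\rfloor})$ and succeeds if $N=\omega(n^{2+1/\lfloor D/4\rfloor})$.*

*(b) Fix $0<\varepsilon<1$. If $N\le n^{2-\varepsilon}$, then degree $\lfloor n^{\varepsilon/105}\rfloor$ fails, and $\Xi\to0$ in Theorem 2. If $N=\omega(n^2\log^2n)$, then degree $4\lceil\ln n\rceil$ succeeds.*

*(c) Fix $L$ and $\varepsilon>0$. If $N\le n^{2+1/L-\varepsilon}$ and $D=n^{o(1)}$, then $\mathcal P(D,L)$ fails.*

**Proof** See Appendix.

**Remark 1:** The empirical fourth moment of [11], evaluated in a fixed direction, lies in $\mathcal P(4,1)$. It is therefore dominated by noise when $N=o(n^3)$. By (c), replacing the fourth power with another polynomial of degree $n^{o(1)}$ does not lower this exponent. We make no claim here about adaptively chosen directions.

**Remark 2:** Testing is much easier than learning. Let $h(y)$ be the traceless part of $y^{\otimes4}$, which is also the traceless part of $H_4(y)$.

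For a fixed rotation of the cube, $h$ has mean $-\frac65T^\circ$, and its covariance has bounded operator norm by (7) in the Appendix. For a rotation invariant distribution on $|y|^2\le3n$, the mean is zero. The covariance is then scalar on an irreducible space of dimension $\Theta(n^4)$ and has trace at most $81n^4$, so it too is bounded.

Average $h$ over each half of the sample and take the inner product. The result has mean $\Theta(n)$ in the first case and 0 in the second. Its variance is $O(n^4/N^2+n/N)$ in both, so $N=\omega(n)$ separates them.

## 4. Proof of the Lower Bounds

We expand $E(f\mid A)$ in Wick products. Lemma 1 bounds the coefficients by the noise, and integration over $O(n)$ bounds the Wick products.

For $k\le r\le D$ put
$$T_r=\sum_i\frac{\kappa_{r,i}}{\Lambda^r}\,a_i^{\otimes r}.$$
A tuple $\mathbf r=(r_1,\dots,r_V)$ is *admissible* if $V\ge1$, each $r_v\ge k$, and $j=\sum r_v\le D$. Below, $V$ and $j$ always denote the length and sum of $\mathbf r$. Let
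$$W_{\mathbf r}=\ :\!T_{r_1}\otimes\cdots\otimes T_{r_V}\!:.$$
This is a tensor of order $j$ that depends only on $A$.

**Lemma 3** *Under Assumptions 1 and 2, for each $f\in\mathcal P(D,L)$ there are nonrandom tensors $g_{\mathbf r}$ such that*
$$E(f\mid A)-Ef=\sum_{\mathbf r\text{ admissible}}\langle W_{\mathbf r},g_{\mathbf r}\rangle,\qquad\|g_{\mathbf r}\|^2\le\Lambda^{5j}N^{\min\{V,L\}}\operatorname{noise}(f).$$

**Proof** Let $G_j=E\nabla^jf$, where the expectation includes $A$. Given $A$, the samples are an orthogonal image of $nN$ independent variables. An orthogonal change of variables preserves the norm of $\nabla^jf$. Jensen's inequality and Lemma 1 therefore give
$$\|G_j\|^2\le\Lambda^{3j}\operatorname{noise}(f).\tag{2}$$

We use formal series in $\theta=(\theta_1,\dots,\theta_N)$, with $\theta_s\in\mathbf R^n$, and discard terms of degree above $D$. The moment generating function of the samples, given $A$, is
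$$M_A(\theta)=e^{|\theta|^2/2+S},\qquad S=\sum_{s=1}^N\sum_{r=k}^D\frac{\Lambda^r}{r!}\langle T_r,\theta_s^{\otimes r}\rangle.$$
The quadratic term does not depend on $A$. So, with $M=EM_A$,
$$\frac{M_A}M=\frac{e^S}{Ee^S}=1+\sum_{\mathbf r}\frac{\Lambda^j}{V!\prod r_v!}\sum_{s\in[N]^V}\Big\langle W_{\mathbf r},\bigotimes_v\theta_{s_v}^{\otimes r_v}\Big\rangle.\tag{3}$$

Now $E(f\mid A)=(M_A(\partial)f)(0)$, while $(M(\partial)\partial^\alpha f)(0)=E\partial^\alpha f$. Thus $E(f\mid A)$ is obtained from (3) by replacing each $\theta^\alpha$ with $E\partial^\alpha f$. This gives the expansion, with
$$g_{\mathbf r}=\frac{\Lambda^j}{V!\prod r_v!}\sum_{s\in[N]^V}G_j[s].$$
Here $G_j[s]$ is the block of $G_j$ whose first $r_1$ derivatives are in sample $s_1$, whose next $r_2$ are in sample $s_2$, and so on.

Different $s$ give disjoint blocks. A block vanishes if $s$ has more than $L$ distinct entries, so at most $N^{\min\{V,L\}}V^V$ blocks are nonzero. The bound follows from Cauchy–Schwarz, (2) and $V^V\le(V!)^2$. □

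Call the index positions of a tensor its *legs*. For a pairing $\sigma$ of $2m$ legs, let $\Delta_\sigma$ be the tensor with entry 1 where all paired indices agree, and 0 elsewhere. Then $\|\Delta_\sigma\|=n^{m/2}$.

**Lemma 4** *Consider finitely many tensors $U_v=\sum_i\lambda_{v,i}a_i^{\otimes r_v}$, with $r_v\ge3$ and fixed weights $|\lambda_{v,i}|\le1$. Their joint cumulant is zero if $\sum r_v$ is odd. If $\sum r_v=2m$ and $n\ge2m^2$, it equals $\sum_\sigma c_\sigma\Delta_\sigma$, where*
$$\sum_\sigma|c_\sigma|\le m^{3m}n^{1-m}.$$

**Proof** See Appendix.

This suffices for Theorem 2. Theorem 1 needs a further cancellation, which comes from the symmetry between the axes.

**Lemma 5** *Under Assumptions 1, 2 and 3, for every admissible $\mathbf r$ and every nonrandom $g$,*
$$E\langle W_{\mathbf r},g\rangle^2\le j^{4j}n^{-1-j/2}\|g\|^2.$$

**Proof** We may assume that every $r_v$ is even, since otherwise $W_{\mathbf r}=0$. In particular $V\le j/4$.

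First, contract all but two legs of $W_{\mathbf r}$ in pairs, and call the resulting matrix $Z(A)$. We claim that $Z(A)=0$. The Wick product is a linear combination of tensor products of the $T_{r_v}$ and their joint cumulants, and those cumulants are rotation invariant. Hence $Z(A)=AZ(I_n)A^T$.

By Assumption 3, permuting the columns of $A$ or changing their signs leaves each $T_{r_v}$ unchanged. So $Z(I_n)$ commutes with every signed permutation matrix and must be scalar. Thus $Z(A)$ is constant. Its mean is zero, which proves the claim. The claim also holds for every nonempty subtuple of $\mathbf r$.

Take two disjoint copies $I,J$ of $\{1,\dots,V\}$. Let $B\subseteq I\cup J$ meet both copies, and put $2m_B=\sum_{v\in B}r_v$. We consider matrices whose rows correspond to the legs in $B\cap I$ and whose columns correspond to the legs in $B\cap J$. Let $C_B$ be the joint cumulant of $(T_{r_v})_{v\in B}$, arranged in this way, and let
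$$K_B=E\big(W_{B\cap I}W_{B\cap J}^T\big).$$
By Lemma 2,
$$K_B=C_B+Q_B,\qquad Q_B=\sum_{|\pi|\ge2}\ \bigotimes_{B'\in\pi}C_{B'}.$$
The sum is over partitions of $B$ whose blocks all meet both copies.

Let $P$ be the orthogonal projection onto the span of the following tensors on the row legs: an arbitrary matrix on two legs, times identity matrices on a pairing of the rest. The claim says that $PK_B=0$. Therefore
$$K_B=(1-P)(C_B+Q_B),\qquad C_B=(1-P)C_B-PQ_B,$$
and so
$$\max\{\|K_B\|_{\rm op},\|C_B\|_{\rm op}\}\le\|(1-P)C_B\|_{\rm op}+\|Q_B\|_{\rm op}.\tag{4}$$

Expand $C_B$ by Lemma 4, noting that $m_B\le j$. Suppose $\sigma$ has $t$ pairs joining a row leg to a column leg. Then $t$ is even, and $\|\Delta_\sigma\|_{\rm op}=n^{(m_B-t)/2}$. If $t\le2$, every column of $\Delta_\sigma$ lies in the range of $P$. So only $t\ge4$ contributes, and
$$\|(1-P)C_B\|_{\rm op}\le\beta_B,\qquad\text{where }\beta_B=j^{3m_B}n^{-1-m_B/2}.\tag{5}$$

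We now show, by induction on $p=|B|$, that the left side of (4) is at most $2\,p!\,\beta_B$. The sum of $\prod|B'|!$ over all partitions of $B$ into $b$ blocks is $\frac{p!}{b!}\binom{p-1}{b-1}$. For a partition into $b$ blocks occurring in $Q_B$, we have $\prod\beta_{B'}=\beta_Bn^{1-b}$. The induction hypothesis gives
$$\|Q_B\|_{\rm op}\le p!\,\beta_B\sum_{b\ge2}\frac{2^b}{b!}\Big(\frac pn\Big)^{b-1}\le p!\,\beta_B,$$
because $n\ge5p$. In the base case $p=2$, we have $Q_B=0$. Together with (4) and (5), this completes the induction.

Finally take $B=I\cup J$. Then $m_B=j$ and $E\langle W_{\mathbf r},g\rangle^2=g^TK_Bg$. Since $2(2V)!\le j^j$, the lemma follows. □

Both theorems use the same sum. Put
$$b_{\mathbf r}=\big(\Lambda^{11j}n^{-j/2}N^{\min\{V,L\}}\big)^{1/2}.$$
With $h=\min\{V,L\}$, we have $1\le h\le\ell$ and $j\ge kh$. Since $\Lambda^{13}\le\sqrt n$,
$$b_{\mathbf r}^2\le\Lambda^{-2j}\big(\Lambda^{13}/\sqrt n\big)^{kh}N^h=\Lambda^{-2j}\xi^h\le\Lambda^{-2j}\Xi.$$
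At most $2^{j-1}$ tuples have sum $j$, and $\Lambda\ge3$. Hence
$$\sum_{\mathbf r}b_{\mathbf r}\le\sqrt\Xi\sum_{j\ge3}2^{j-1}3^{-j}\le\sqrt\Xi.\tag{6}$$

**Proof of Theorem 1** By Lemmas 3 and 5, the term $\langle W_{\mathbf r},g_{\mathbf r}\rangle$ has $L^2$ norm at most $b_{\mathbf r}\sqrt{\operatorname{noise}(f)/n}$. The triangle inequality and (6) give the first assertion.

Put $\delta=\Xi/n$. The first assertion implies $\operatorname{signal}(f)\le\frac\delta{1+\delta}\operatorname{Var}f$. Since $\operatorname{Cov}(f,t)=\operatorname{Cov}(E(f\mid A),t)$, the squared correlation of $f$ and $t(A)$ is at most $\delta/(1+\delta)$. Thus every affine function of $f$ has mean square error at least $\operatorname{Var}t/(1+\delta)$. □

**Proof of Theorem 2** Apply Lemma 3 to each entry of $f$. Collect the coefficients into tensors $g_{\mathbf r}$ of order $j+4$. Then
$$E\langle f,T^\circ\rangle=\sum_{\mathbf r}\big\langle E(T^\circ\otimes W_{\mathbf r}),g_{\mathbf r}\big\rangle,\qquad\|g_{\mathbf r}\|^2\le\Lambda^{5j}N^{\min\{V,L\}}E\|f\|^2.$$
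Since $T^\circ=\ :\!T\!:$, Lemma 2 identifies $E(T^\circ\otimes W_{\mathbf r})$ as the joint cumulant of $T,T_{r_1},\dots,T_{r_V}$. It vanishes for odd $j$. For even $j$, Lemma 4 with $m=(j+4)/2\le j$ bounds its norm by
$$m^{3m}n^{1-m/2}\le\Lambda^{3j}n^{-j/4}.$$
So the term for $\mathbf r$ is at most $b_{\mathbf r}(E\|f\|^2)^{1/2}$ in absolute value, and (6) applies. For the last assertion, take $f=u^{\otimes4}$ and use (1). □

## 5. Open Problems, Conclusion

For polynomials of degree $n^{o(1)}$, the best sample exponent for the rotated cube is 2, and Corollary 1 gives the rate at which fixed degrees approach it. Our dependence on growing $D$ is probably far from optimal. We expect that degree about $n^2/N$ is needed throughout $n\ll N\ll n^2$.

We do not know how to extend the bound to all polynomial time algorithms under a standard hardness assumption. Low-degree bounds alone do not settle this, since lattice reduction can beat their predictions for discrete variables [7].

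Simplices, proposed as the next case in [11], are learnable in polynomial time [1]. Theorem 2 with $k=3$ suggests a threshold of $n^{3/2}$. It does not apply directly, because barycentric coordinates are dependent.

## Appendix

**Proof of Lemma 4** The odd case follows because $-A$ has the same distribution as $A$.

In the even case, $EA^{\otimes2m}$ is the orthogonal projection onto the $O(n)$-invariant tensors. These are spanned by the $\Delta_\sigma$ [3]. Their Gram matrix is
$$\Gamma(\sigma,\tau)=n^{\text{number of cycles in }\sigma\cup\tau}.$$
When $\Gamma$ is invertible, it follows that
$$EA^{\otimes2m}=\sum_{\sigma,\tau}\Gamma^{-1}(\sigma,\tau)\Delta_\sigma\Delta_\tau^T.$$

*Inverting $\Gamma$.* We include the argument, which follows [15, 18]. Fix an order on the legs. List the pairs of $\sigma$ as $e_i=\{p_i,q_i\}$, with $p_i<q_i$ and $p_1<\dots<p_m$. Permutations of the legs act on formal sums of pairings. Let $J_i$ be the sum of the transpositions $(a\ p_i)$ over $a\in e_1\cup\dots\cup e_{i-1}$. We claim that
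$$\Gamma\sigma=(n+J_m)\cdots(n+J_1)\sigma.$$

Use induction on $m$. If a pairing $\tau$ contains $e_m$, deleting $e_m$ from both pairings removes one cycle. Otherwise $\tau$ pairs $q_m$ with a leg $a$ of an earlier pair, and $\tau=(a\ p_m)(\tau'\cup\{e_m\})$ for a unique pairing $\tau'$ of the remaining legs. Passing from $\tau'$ to $\tau$ lengthens one cycle and preserves the number of cycles. These two cases give the terms $n$ and $J_m$, proving the claim.

Each $J_i$ is a sum of fewer than $n$ permutations, so $n+J_i$ has a convergent geometric series as its inverse. Also $\Gamma$ commutes with permutations of the legs. Hence every $\sigma$ is in the range of $\Gamma$, and
$$\Gamma^{-1}\sigma=(n+J_1)^{-1}\cdots(n+J_m)^{-1}\sigma=n^{-m}\sum_w(-1/n)^{|w|}\,w\sigma.$$
Here a *word* $w$ specifies, for each $i$, a finite sequence of transpositions from $J_i$. It acts as their product in the displayed order, and $|w|$ is their total number. There are $m(m-1)$ available transpositions, so there are at most $m^{2h}$ words of length $h$.

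*Passing to cumulants.* A pairing $\tau$ defines a multigraph with one vertex for each tensor $U_v$. Let $c(\tau)$ be its number of components. At $A=I_n$, the inner product of $\Delta_\tau$ with $\bigotimes U_v$ is
$$z(\tau)=\prod_{\text{components }K}\ \sum_i\prod_{v\in K}\lambda_{v,i},\qquad|z(\tau)|\le n^{c(\tau)}.$$
Therefore
$$E\bigotimes_vU_v=\sum_{\sigma,w}n^{-m}(-1/n)^{|w|}z(w\sigma)\Delta_\sigma,$$
and the series converges absolutely.

Given $(\sigma,w)$, join two vertices if legs of theirs are paired by $\sigma$ or exchanged by a transposition in $w$. Specifying $(\sigma,w)$ is the same as specifying the partition into components and a connected pair $(\sigma_B,w_B)$ on each block $B$. Indeed, each block inherits the order on the legs, and the sequence attached to a pair $e_i$ stays within its block.

Transpositions in different blocks commute, so each summand factors over the blocks. The same formula holds for every subfamily of the $U_v$. By uniqueness in the moment–cumulant relation, the joint cumulant is the sum over connected $(\sigma,w)$.

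*Bounding connected terms.* Suppose $(\sigma,w)$ is connected. Add to the graph of $w\sigma$ one edge for each transposition in $w$. For any leg $a$, the added edges connect its vertex to the vertex of $w(a)$. Hence they, together with $w\sigma$, connect the ends of every pair of $\sigma$. The enlarged graph is thus connected, and
$$c(w\sigma)\le|w|+1.$$
Also $c(w\sigma)\le p$, where $p\le m$ is the number of tensors. Using $n\ge2m^2$ and $m\ge2$,
$$|c_\sigma|\le n^{-m}\Big(n\sum_{h<p}m^{2h}+\sum_{h\ge p}m^{2h}n^{p-h}\Big)\le3m^{2p-2}n^{1-m}\le m^{2m}n^{1-m}.$$
There are $1\cdot3\cdots(2m-1)\le m^m$ pairings, which finishes the proof. □

**Proof of Theorem 3** The assertion about degrees is immediate. Fix $A$. Taking expectations in the definition of the Hermite tensors gives $EH_k(y)=\kappa_k\sum a_i^{\otimes k}$. Hence $EX(y)=T$ and $E\widehat T=T^L=T$.

Each entry of $H_k(x)$ is a product $\prod h_{\alpha_i}(x_i)$ of univariate Hermite polynomials, with $\sum\alpha_i=k$. By Assumption 1, $Eh_r(x_i)=0$ for $1\le r<k$.

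Two entries involving different sets of coordinates are uncorrelated. To see this, choose $i$ that occurs in just one of them. If $\alpha_i<k$, average over $x_i$. If $\alpha_i=k$, the two entries are independent. Thus the covariance matrix is block diagonal, with bounded entries and blocks of size at most $k^k$. Since $H_k(Ax)=A^{\otimes k}H_k(x)$, every tensor $g$ satisfies
$$\operatorname{Var}\langle H_k(y),g\rangle\le C_0\|g\|^2,\tag{7}$$
where $C_0$ depends only on the distribution of $x_1$ and on $k$.

For $z\in\mathbf R^{n^2}$, each of the $n^2$ entries of $X(y)z$ has the form $\langle H_k(y),g\rangle/\kappa_k$, with $\|g\|^2=n^{(k-4)/2}|z|^2$. Put $F_b=X_b-T$ and $C=2C_0/\kappa_k^2$. Each batch has at least $N/(2L)$ samples, so (7) gives $E|F_bz|^2\le\eta|z|^2$. As $F_b$ is symmetric, every matrix $Z$ independent of $F_b$ satisfies
$$E\|F_bZ\|^2\le\eta E\|Z\|^2,\qquad E\|ZF_b\|^2\le\eta E\|Z\|^2.$$

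Expand $\widehat T=\prod(T+F_b)$. Distinct terms are orthogonal in $L^2$, because the $F_b$ are independent and have mean zero.

Consider a term with $h$ factors $F_b$, where $1\le h<L$. Start at one of its factors $T$, for which $\|T\|^2=n$, and multiply outwards. Further factors $T$ cannot increase the norm, so the expected squared norm is at most $n\eta^h$. For $h=L$, start at the identity matrix instead, obtaining $n^2\eta^L$. Summing over the terms proves the theorem. □

**Proof of Corollary 1** We first check Assumption 2 for the uniform distribution on $[-\sqrt3,\sqrt3]$. For $r\ge2$ its cumulants are $\kappa_r=(2\sqrt3)^rB_r/r$, where $B_r$ is a Bernoulli number. In particular $\kappa_4=-6/5$. Since $|B_r|\le4\,r!/(2\pi)^r$, we have $|\kappa_r|\le r!\le D^r$ for $r\le D$.

The orthonormal Legendre polynomials for this distribution satisfy
$$p_a'=\frac1{\sqrt3}\sum_{\substack{b<a\\a-b\text{ odd}}}\sqrt{(2a+1)(2b+1)}\;p_b.$$
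On degrees at most $D$, the squared entries of the differentiation matrix therefore sum to at most $(D+1)^4/6\le D^4$. So $\Lambda=D^2$ is valid when $n\ge D^{52}$, and then
$$\xi=D^{104}N/n^2.$$

In the failure cases of (a) and (c), this gives $\Xi=o(n)$. In that of (b), it gives $\Xi\le n^{-\varepsilon/105}$. Theorem 1 applies in each case.

By (1) and Theorem 3, success follows if $L\eta\to0$ and $n\eta^L\to0$. In (a), take $L=\lfloor D/4\rfloor$, so that $\eta=o(n^{-1/L})$. In (b), take $L=\lceil\ln n\rceil$, so that $\eta=o(1/L)$. Both conditions hold in each case. □
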